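# Necessary and sufficient conditions for validity of full-sample bootstrap for high quantile, tail probability, and tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the full-sample bootstrap is consistent for the moment estimators of a high quantile, a tail probability, the tail index, and the tail location and scale. The distribution need only belong to a maximum domain of attraction; no second-order condition or density is assumed. We also determine exactly when Efron's percentile interval is valid. Under a small-bias condition, consistency requires a limit on the range of extrapolation, which we identify. The percentile intervals require no such limit, and they cover all extreme quantiles simultaneously. Finally, the error of the bootstrap distribution of the tail index estimator based on $k$ order statistics is shown to have exact order $k^{-1/4}$, provided that the bias is small and the index is not one.

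## 1 Introduction

Insurers and regulators often need statements about losses larger than any on record. Two typical requests are: (1) an interval for the chance that a loss exceeds a stated amount, and (2) an interval for the amount that is exceeded with a stated small probability. Both are met by fitting a tail model to the $k$ largest of $n$ observations. The simplest way to obtain an interval is to resample all $n$ observations and refit. The aim of this paper is to find exactly when that procedure works.

The estimators that we study are those of Dekkers et al. (1989); their theory is presented in Chapters 3 and 4 of de Haan and Ferreira (2006). Geluk and de Haan (2002) considered the bootstrap for intermediate order statistics. Litvinova and Silvapulle (2020), referred to below as LS, proved consistency of the full-sample bootstrap for five tail parameters. They assumed a smooth density, second-order regular variation, negligible bias, and limits on the range of extrapolation. De Haan and Zhou (2024) obtained a bootstrap expansion of the tail quantile process in the second-order framework, and deduced the validity of bootstrap intervals for the peaks-over-threshold method. These two papers are the closest to ours, and both give sufficient conditions. For dependent data and block maxima, see Drees (2015) and Bücher and Staud (2024); for the accuracy of the bootstrap for the Pareto index, see El-Nouty and Guillou (2000).

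The main contribution is a necessary and sufficient condition for each of the five parameters in LS, under the first-order condition alone. The bias of the estimator, viewed as a function of the threshold, must be asymptotically linear and vanish at the nominal threshold. For high quantiles and tail probabilities, an explicit extrapolation bound must hold as well. We give a separate necessary and sufficient condition for Efron's percentile interval, in which no extrapolation bound appears. The theorems of LS follow as special cases. We also find the exact rate of convergence for the tail index.

Our method is to centre each estimator at its population value at the *random* threshold, as Csörgő and Mason (1985) did for Hill's estimator. The centred statistic is asymptotically linear for every distribution in the domain of attraction, and the problem then reduces to one about a bivariate Gaussian shift. Connections between bootstrap consistency and normality, equivariance, or linearity are known in other settings (Mammen 1992; Dümbgen 1993; Beran 1997; Fang and Santos 2019). Here the map from the Gaussian limit to the estimator changes with $n$, may be discontinuous, and need not have a limit or a known scale.

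Section 2 sets out the notation and conditions, Section 3 states the results, and Section 4 applies them to two irregular tails. The proofs are in the Supplementary Materials that follow the references.

## 2 Notation, assumptions, and preliminaries

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$ and $h_g(s)=\int_0^se^{gr}dr$. The function $F$ is in the maximum domain of attraction with *tail index* $\gamma\in\mathbb R$ if and only if, for some positive function $a$,
$$u_t(s):=\{U(te^s)-U(t)\}/a(t)\to h_\gamma(s)\qquad(t\to\infty,\ s\in\mathbb R).\tag{2.1}$$
By monotonicity, the convergence is locally uniform. Let $\gamma_+=\max(\gamma,0)$, $\gamma_-=\min(\gamma,0)$, and $q(t)=a(t)/U(t)$. If $U(\infty)>0$, then $q(t)\to\gamma_+$ (de Haan and Ferreira 2006, Lemma 1.2.9).

When a high quantile is estimated, $p_n>0$ is given and $x_n=U(1/p_n)$. When a tail probability is estimated, $x_n$ is given and $p_n=1-F(x_n)>0$. In both cases, let $d_n=k/(np_n)$ and $D_n=\log d_n$.

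**Condition A.** (A.1) $k\to\infty$ and $k/n\to0$. (A.2) $U(\infty)>0$ and (2.1) holds. (A.3) $d_n\to\infty$.

*Condition A is assumed throughout;* (A.3) concerns only $x_n$ and $p_n$.

Let $H_n$ and $M_n$ be the averages of the first and second powers of $\log X_{n-i,n}-\log X_{n-k,n}$ over $0\le i<k$. The estimators are
$$\hat\gamma_-=1-\tfrac12(1-H_n^2/M_n)^{-1},\quad \hat\gamma=H_n+\hat\gamma_-,\quad \hat b=X_{n-k,n},\quad \hat a=\hat bH_n(1-\hat\gamma_-),$$
$$\hat x(p)=\hat b+\hat a\,h_{\hat\gamma}\Big(\log\frac{k}{np}\Big),\qquad \hat p(x)=\frac kn\Big(\max\Big\{0,1+\hat\gamma\,\frac{x-\hat b}{\hat a}\Big\}\Big)^{-1/\hat\gamma}.$$
We write $\hat x=\hat x(p_n)$ and $\hat p=\hat p(x_n)$. An estimator may be given any value on the event where it is undefined; the probability of that event tends to zero. The classical asymptotic variance of $\hat\gamma$ is
$$\sigma^2(\gamma)=1+\gamma^2\quad(\gamma\ge0),\qquad \sigma^2(\gamma)=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}\quad(\gamma<0).$$

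Next we describe the bias. Let $E$ be a standard exponential variable. Define $\bar\gamma(t)$ and $\bar a(t)$ by the formulas for $\hat\gamma$ and $\hat a$, with $\hat b$ replaced by $U(t)$ and with $H_n,M_n$ replaced by the first two moments of $\log U(te^E)-\log U(t)$. For $a>0$ and $b<x_n$, let $G_n(a,b)$ be the unique solution $g$ of $b+ah_g(D_n)=x_n$. Thus $g_n(t)=G_n\{\bar a(t),U(t)\}$ is the index that would make the extrapolation exact. We write $g_n=g_n(n/k)$; it will be seen that $g_n\to\gamma$.

With $t=(n/k)\exp(k^{-1/2}z)$, define the nonrandom *bias profiles*
$$\beta_n^b(z)=k^{1/2}\,\frac{U(t)-U(n/k)}{a(n/k)},\qquad \beta_n^\gamma(z)=k^{1/2}\{\bar\gamma(t)-\gamma\},$$
$$\beta_n^a(z)=k^{1/2}\Big\{\frac{\bar a(t)}{a(n/k)}-1\Big\},\qquad \beta_n^x(z)=k^{1/2}\{\bar\gamma(t)-g_n(t)\}$$
for $|z|\le k^{1/4}$, and extend them by their end values. The profile $\beta_n^x$ serves for both $x_n$ and $p_n$. In the next condition, $\beta_n$ is one of the profiles, $\zeta$ is standard normal, and convergence is in probability.

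**Condition B.**

- (B.1) $\beta_n(\zeta)\to0$.
- (B.2) $\{\beta_n(\zeta)-c_n\zeta\}/(1+|c_n|)\to0$ for some real sequence $c_n$.
- (B.3) $\arctan\beta_n(\zeta)-\arctan(c_n\zeta)\to0$ for some real sequence $c_n$.

Each of these implies the next. To obtain a condition that is easy to verify, let
$$\eta(t)=\sup_{|s|\le2}|u_t(s)-h_\gamma(s)|,\qquad \omega(t)=\sup_{r\ge1}r^{\gamma_-/2}\eta(rt),$$
$$\epsilon_n=\sup_{n/(2k)\le t\le 2n/k}\{\omega(t)+|q(t)-\gamma_+|\}.$$

**Condition C.** $k^{1/2}\epsilon_n\to0$.

Since $\omega(t)+|q(t)-\gamma_+|\to0$, every $F$ satisfying (A.2) satisfies Condition C when $k$ grows slowly enough.

## 3 Asymptotic validity of bootstrap

A star denotes a statistic computed from $n$ independent draws from the empirical distribution, and $P^*$ denotes probability given the data. The bootstrap is *consistent* for a parameter $\theta_n$ if
$$\sup_y\big|P^*(\hat\theta^*-\hat\theta\le y)-P(\hat\theta-\theta_n\le y)\big|\to0\quad\text{in probability}.$$
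This definition presupposes neither a rate nor a limit law. Let $\hat\theta^*_\alpha$ be the $\alpha$-quantile of $\hat\theta^*$ under $P^*$. Efron's *percentile method is valid* for $\theta_n$ if $P(\theta_n<\hat\theta_\alpha^*)\to\alpha$ for every $\alpha\in(0,1)$.

**Theorem 3.1.** *Suppose that $F$ is continuous near its right end point. The bootstrap is consistent for $U(n/k)$ if and only if $\beta_n^b(z)/\beta_n^b(1)\to z$ for every $z$.*

No continuity is assumed in the remaining results.

**Theorem 3.2.** *The bootstrap is consistent for $\gamma$ if and only if $\beta_n^\gamma$ satisfies (B.2). In that case, $k^{1/2}(\hat\gamma-\gamma)/\{\sigma^2(\gamma)+c_n^2\}^{1/2}$ is asymptotically standard normal. The bootstrap is consistent for $a(n/k)$ if and only if $\beta_n^a$ satisfies (B.2).*

We turn to high quantiles and tail probabilities. For $d>1$, let
$$w_g(d)=d^{-g}\int_1^ds^{g-1}\log s\,ds,\qquad \kappa_g(d)=d^gw_g(d)/h_g(\log d).$$

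**Theorem 3.3.** *The bootstrap is consistent for $x_n$ if and only if $\beta_n^x$ satisfies (B.2) with $(1+|c_n|)\kappa_{g_n}(d_n)=o(k^{1/2})$.*

**Theorem 3.4.** *The bootstrap is consistent for $p_n$ if and only if $\beta_n^x$ satisfies (B.2) with $(1+|c_n|)w_{g_n}(d_n)=o(k^{1/2})$. If $\gamma>0$, it is consistent for $\log p_n$ if and only if $\beta_n^x$ satisfies (B.2).*

In all four theorems, consistency forces the estimator to be asymptotically normal and centred at the parameter. The percentile method needs less.

**Theorem 3.5.** *For each of $\gamma$, $a(n/k)$, $x_n$, and $p_n$, the percentile method is valid if and only if the corresponding profile satisfies (B.3).*

For the tail index, the conditions coincide if validity is required to survive small changes in $k$.

**Corollary 3.1.** *The following are equivalent.*

1. *$k^{1/2}(\hat\gamma-\gamma)\to N\{0,\sigma^2(\gamma)\}$ in distribution.*
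2. *$\beta_n^\gamma$ satisfies (B.1).*
3. *The bootstrap is consistent for $\gamma$ whenever $k$ is replaced by a sequence $k'=k+O(k^{1/2})$.*
4. *The percentile method is valid for $\gamma$ for every such $k'$.*

Thus any assumptions that yield the classical limit theorem for $\hat\gamma$ also justify the bootstrap. Under Condition C, the criteria become explicit.

**Theorem 3.6.** *Suppose that Condition C holds.*

*(i) The bootstrap is consistent for $U(n/k)$, $\gamma$, and $a(n/k)$.*

*(ii) It is consistent for $x_n$ if and only if $\gamma<0$ or $\log d_n=o(k^{1/2})$. It is consistent for $p_n$ if and only if $w_\gamma(d_n)=o(k^{1/2})$. It is consistent for $\log p_n$ whenever $\gamma>0$.*

*(iii) The percentile method is valid for $x_n$ and $p_n$, however fast $d_n$ grows. Moreover, for $\alpha\in(0,1)$ and any positive $\delta_n\to0$,*
$$P\big\{\hat x^*_{\alpha/2}(p)\le U(1/p)\le\hat x^*_{1-\alpha/2}(p)\ \text{ for all }0<p\le\delta_nk/n\big\}\to1-\alpha .$$
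*The same holds for the percentile intervals for $1-F(x)$, simultaneously over all $x$ with $0<1-F(x)\le\delta_nk/n$.*

Let us compare this with LS. They assume second-order conditions for $U$ and $\log U$, with rate functions $A$ and $Q$, and $k^{1/2}Q(n/k)\to0$. The index $\rho$ of $|A|$ is required to be negative unless $\gamma<0$. Under these assumptions, $\eta=O(|A|)$ and $|A|+|q-\gamma_+|=O(|Q|)$ (de Haan and Ferreira 2006, Theorem 2.3.6 and Lemma B.3.16). Potter's bounds give $\omega=O(|A|)$, so Condition C holds. Their weaker assumption for $\hat b$, namely $k^{1/2}A(n/k)\to0$, gives $\beta^b_n(z)\to z$. Their random norming factors are asymptotically equivalent to nonrandom ones. Hence all five of their theorems are recovered.

Part (ii) shows that their extrapolation bound for quantiles is necessary when $\gamma\ge0$ and superfluous when $\gamma<0$. It also removes their restriction $\gamma>-1/2$ for tail probabilities. Part (iii) includes cases in which the bootstrap is inconsistent and $\hat p=0$ with non-vanishing probability. This is in line with the simulations in LS, where Efron's interval did better than the other bootstrap intervals.

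The last result concerns accuracy. Let $\Phi$ be the standard normal distribution function, and put
$$Y_n=k^{1/2}(\hat\gamma-\gamma),\qquad Y_n^*=k^{1/2}(\hat\gamma^*-\hat\gamma),\qquad \vartheta=(1-\gamma_-)(1-2\gamma_-)-\gamma_+ .$$

**Theorem 3.7.** *Suppose that $k^{3/4}\epsilon_n\to0$, and write $\sigma=\sigma(\gamma)$. Then $\sup_y|P(Y_n\le y)-\Phi(y/\sigma)|=o(k^{-1/4})$. Further, uniformly in $y$,*
$$P^*(Y_n^*\le y)-P(Y_n\le y)=-k^{-1/4}\,\frac{\vartheta}{\sigma}\,\Phi'(y/\sigma)\,T_n+o_P(k^{-1/4}),$$
*where $T_n$ does not depend on $y$ and converges in distribution to $N\{0,(\sqrt2-1)/\sqrt\pi\}$.*

Since $\vartheta=0$ only at $\gamma=1$, the bootstrap error has exact order $k^{-1/4}$ for every other index. The approximation $\Phi\{y/\sigma(\hat\gamma)\}$ is then more accurate. The slow rate is the one known for bootstrapped sample quantiles (Singh 1981; Falk and Reiss 1989), and it enters through the threshold $X^*_{n-k,n}$. We do not determine the exact order at $\gamma=1$.

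## 4 Application to two irregular tails

*Rounded claims.* Let $U(t)=\lceil t^\gamma\rceil$ with $\gamma>0$, which describes Pareto claims rounded up; see Matsui et al. (2013) for tail estimation from rounded data. There is no density, so the results of LS do not apply. With $a(t)=\gamma t^\gamma$, we have $\epsilon_n=O\{(k/n)^\gamma\}$. Hence Theorem 3.6 applies when $k^{1/2}(k/n)^\gamma\to0$.

Suppose instead that $k^{1/2}(k/n)^\gamma\to\delta\in(0,\infty)$ and $\gamma\ne1$. Every subsequential limit of $\beta_n^b$ is then a staircase with steps $\delta/\gamma$. By Lemma S.3 and (S.6) below, the limits of $\beta_n^\gamma-\beta_n^\gamma(0)$ and $\beta_n^x-\beta_n^x(0)$ are $1-\gamma$ times this staircase plus a linear function. So (B.3) fails, and both bootstrap methods fail for $\gamma$, $x_n$, and $p_n$.

*An oscillating density.* Let $U(t)=t^\gamma\exp(\delta t^{-1}\sin t)$ for large $t$, where $0<\delta<\gamma\neq1$. Take $k=\lfloor n/(2\pi\lfloor n^{1/4}\rfloor)\rfloor$. Integration by parts shows that $\log U(te^E)$ has mean $\gamma\log t+\gamma+O(t^{-2})$ and variance $\gamma^2+O(t^{-2})$. Therefore
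$$\bar\gamma(t)=\gamma+c\,t^{-1}\sin t+O(t^{-2}),\qquad c=\delta(1-\gamma)/\gamma .$$
Now $n/k$ is within $O(n/k^2)$ of a multiple of $2\pi$, and $n/k\ll k^{1/2}\ll(n/k)^2$. It follows that $\beta_n^\gamma(z)\to cz$. By Theorem 3.2, the bootstrap is consistent for $\gamma$. The usual normal interval undercovers, because the limiting variance is $1+\gamma^2+c^2$.

---

# Supplementary Materials

## S1 Some known results on tail empirical processes

We use the construction of Csörgő and Mason (1989). Let $V_i,V_i'$ $(i\ge1)$ be independent uniform variables on $(0,1)$. Put $X_i=U(1/V_i)$, $V_i^*=V_{\lceil nV_i'\rceil,n}$, and $X_i^*=U(1/V_i^*)$. The symbols $o_P$ and $O_P$ refer to the joint law, and limits of random variables are in probability unless stated otherwise. By Markov's inequality, events of probability $o(1)$ have $P^*$-probability $o_P(1)$.

Define
$$W_n(u)=k^{1/2}\big[k^{-1}\#\{i\le n:V_i<ku/n\}-u\big].$$
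Define $W_n^*$ in the same way from the $V_i^*$, and $W_n'$ from the $V_i'$ with a weak inequality. The processes $W_n$ and $W_n'$ are independent. Each converges weakly, in the uniform metric on compact intervals, to a standard Wiener process $W$ (see Einmahl 1990). By construction, $W_n^*(u)=W_n(u)+W_n'\{u+k^{-1/2}W_n(u)\}$. This identity and the binomial variance formula give, for large $n$,
$$\sup_{u\le2}|W_n^*(u)-W_n(u)-W_n'(u)|\to0,\qquad \mathbb EW_n^2(u),\ \mathbb EW_n'^2(u),\ \mathbb EW_n^{*2}(u)\le2u\quad(u\le2).\tag{S.1}$$

## S2 Preliminary lemmas

Write $a_n=a(n/k)$, $b_n=U(n/k)$, $q_n=q(n/k)$, and $h=h_{\gamma_-}$. Let
$$L_t(s)=q(t)^{-1}\log\{U(te^s)/U(t)\}=q(t)^{-1}\log\{1+q(t)u_t(s)\},\qquad \ell_n=L_{n/k}.$$
The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line.

**Lemma S.1.** *For each $\varepsilon>0$ and all large $t$,*
$$h_{\gamma-C\omega(t)}(s)\le u_t(s)\le h_{\gamma+C\omega(t)}(s)\qquad(s\ge1),\tag{S.2}$$
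$$|L_t(s)-h(s)|\le C\{\omega(t)+|q(t)-\gamma_+|\}e^{\varepsilon s}\qquad(s\ge-1).\tag{S.3}$$

*Proof.* Put $\omega=\omega(t)$, $\eta_j=\eta(te^j)$, and $\bar\eta_j=\eta_0+\dots+\eta_j$. Evaluating $U(te^{j+2})-U(te^{j+1})$ from the two base points $te^j$ and $te^{j+1}$ gives
$$a(te^{j+1})/a(te^j)=\exp\{\gamma+O(\eta_j+\eta_{j+1})\}.$$
Divide $[0,s]$ into intervals $I_j$ with left ends $j=0,\dots,\lfloor s\rfloor-1$, so that their lengths lie in $[1,2)$. The increment of $u_t$ over $I_j$ is then $\exp\{O(\bar\eta_j)\}\int_{I_j}e^{\gamma r}dr$.

If $\gamma\ge0$, then $\bar\eta_j\le(j+1)\omega$. The derivative in $g$ of $\log\int_{I_j}e^{gr}dr$ is at least $c(j+1)$ for $g$ near $\gamma$. Comparing increments and summing proves (S.2).

If $\gamma<0$, then $\bar\eta_j\le C\omega e^{|\gamma|j/2}$, and $\sup_j\bar\eta_j/(j+1)\to0$ as $t\to\infty$. Hence $|u_t(s)-h_\gamma(s)|\le C\omega\sum_je^{-|\gamma|j/4}$. Since $\partial h_g(s)/\partial g\ge c$ for $s\ge1$ and $g$ near $\gamma$, (S.2) follows.

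For $|s|\le1$, (S.3) holds because $q^{-1}\log(1+qu)$ is smooth in $(q,u)$. Let $s\ge1$. If $\gamma\le0$, use (S.2) and $0\le u-q^{-1}\log(1+qu)\le qu^2/2$. If $\gamma>0$, use (S.2) and $\log\{1+qh_g(s)\}=gs+O(|q-g|)$, which holds uniformly in $s$ for $q,g$ near $\gamma$. ∎

Call any sequence of pairs $(x_n,p_n)$ *admissible* if $D_n\to\infty$ and $G_n(a_n,b_n)\to\gamma$. The pairs in Section 2 satisfy $U(1/p_n)\le x_n\le U(1/p_n+)$. By (S.2), they are admissible, with
$$|G_n(a_n,b_n)-\gamma|\le C\omega(n/k).\tag{S.4}$$

**Lemma S.2.** *Let $K(g)=\log h_g(D_n)$, so that $K'(g)=\kappa_g(d_n)$. Then $0\le K''\le K'^2$, and hence*
$$|1/K'(g)-1/K'(g')|\le|g-g'|,\qquad|\log K'(g)-\log K'(g')|\le|K(g)-K(g')|.$$
*For $D_n\ge1$ and bounded $g$, $K'(g)$ is bounded away from zero. If $g\to\gamma$ and $D_n\to\infty$, then $1/K'(g)$ and $1/h_g(D_n)$ both tend to $|\gamma_-|$.*

*Proof.* The derivatives $K'$ and $K''$ are the mean and variance of a variable $S$ with density proportional to $e^{gs}$ on $[0,D_n]$. Given $S>s$, the excess $S-s$ has a density of the same form on a shorter interval, and so has a smaller mean. Thus $\mathbb ES^2=2\int_0^\infty\mathbb E(S-s)_+ds\le2(\mathbb ES)^2$. The two inequalities follow by integration, and the remaining statements by direct calculation. ∎

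Let $S_i=\log\{k/(nV_i)\}$ and $\tau=S_{n-k,n}$. Let $\hat\chi$ be the vector consisting of $\ell_n(\tau)$ and the empirical mean and variance of $\ell_n(S_{n-i,n})$, $0\le i<k$. Its population counterpart is $\chi_n(r)=\{\ell_n(r),m_n(r),v_n(r)\}$, where $m_n(r)$ and $v_n(r)$ are the mean and variance of $\ell_n(r+E)$. By (S.3), as $r\to0$ and $n\to\infty$,
$$\chi_n(r)\to\chi_0=(0,m_0,v_0),\qquad m_0=(1-\gamma_-)^{-1},\quad v_0=m_0^2/(1-2\gamma_-).$$

For $\chi=(l,m,v)$, define
$$\Gamma_n(\chi)=q_n(m-l)+\frac12-\frac{(m-l)^2}{2v},\qquad A_n(\chi)=e^{q_nl}(m-l)\Big\{\frac12+\frac{(m-l)^2}{2v}\Big\},$$
$$\tilde G_n(\chi)=G_n\{a_nA_n(\chi),\,b_n+a_nh_{q_n}(l)\},\qquad R_n=\Gamma_n-\tilde G_n .$$
Then $\hat\gamma=\Gamma_n(\hat\chi)$, $\hat a=a_nA_n(\hat\chi)$, and $G_n(\hat a,\hat b)=\tilde G_n(\hat\chi)$.

From now on, $\Theta_n$ denotes one of $\Gamma_n-\gamma$, $A_n-1$, and $R_n$, the last for any admissible pair. The corresponding profile is $\beta_n(z)=k^{1/2}\Theta_n\{\chi_n(k^{-1/2}z)\}$.

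**Lemma S.3.** *Along every sequence of arguments tending to $\chi_0$, we have $\tilde G_n\to\gamma$, and $\nabla\Theta_n$ tends to a vector $(\Theta_l,\Theta_m,\Theta_v)$ with $\Theta_v\ne0$. In each of the three cases, this vector depends only on $\gamma$. For $\Gamma_n-\gamma$ it is $(\vartheta,-\vartheta,m_0^2/(2v_0^2))$, and for $R_n$ we have $\Theta_l=1-\gamma$. On any balls shrinking to $\chi_0$, the function $\Theta_n$ is eventually quasi-concave in $l$.*

*Proof.* Differentiation gives the stated limit for $\nabla\Gamma_n$, together with
$$\partial_lA_n\to\gamma_+-2+3\gamma_-,\qquad\partial_vA_n\to-m_0^3/(2v_0^2).$$
Also $\partial_l^2\Gamma_n=-1/v<0$, and
$$\partial_l^2\log A_n\to-m_0^{-2}+2(v_0-m_0^2)/(v_0+m_0^2)^2<0 .$$
This settles the first two cases.

Let $\tilde x_n=(x_n-b_n)/a_n$. By admissibility and Lemma S.2, $1/\tilde x_n\to|\gamma_-|$. We have
$$K(\tilde G_n)=\log\{\tilde x_n-h_{q_n}(l)\}-\log A_n=K\{G_n(a_n,b_n)\}+o(1).\tag{S.5}$$
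Hence $\tilde G_n\to\gamma$. By Lemma S.2, the gradient of $G_n$ with respect to $(a/a_n,b/a_n)$ tends to $(\gamma_-,-\gamma_-^2)$. Thus
$$\nabla R_n=\nabla\Gamma_n-\gamma_-\nabla A_n+(\gamma_-^2,0,0)+o(1),$$
which gives $\Theta_l=1-\gamma$ and $\Theta_v=m_0^3/(2v_0^2)$.

If $\gamma\le0$, then $R_n$ is increasing in $l$. If $\gamma>0$, then $|(K^{-1})''|\le1/K'\to0$, and the first two derivatives of the middle expression in (S.5) are bounded. So $\partial_l^2\tilde G_n\to0$, and $R_n$ is concave in $l$. ∎

**Lemma S.4.** *There are a constant $\sigma>0$ and vectors $Z_n=(\zeta_n,\xi_n)$ and $Z_n'=(\zeta_n',\xi_n')$, functions of the $V_i$ and of the $V_i'$ respectively, each asymptotically standard bivariate normal, such that*
$$k^{1/2}\tau=\zeta_n+o_P(1),\qquad k^{1/2}\Theta_n(\hat\chi)=\beta_n(k^{1/2}\tau)+\sigma\xi_n+o_P(1).$$
*The same relations hold for $\tau^*$ and $\hat\chi^*$, with $Z_n+Z_n'$ in place of $Z_n$. In the case $\Theta_n=R_n$, the quantities $\sigma$, $Z_n$, and $Z_n'$ do not depend on the admissible pair.*

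*Proof.* We have $\tau\le s$ if and only if $\#\{S_i>s\}\le k$, that is, $W_n(e^{-s})\le k^{1/2}(1-e^{-s})$. Take $s=k^{-1/2}z$ and use the asymptotic equicontinuity of $W_n$. This gives the first relation, with $\zeta_n=W_n(1)$.

The function $\ell_n$ is nondecreasing and left-continuous. For $j=1,2$, Fubini's theorem gives
$$k^{1/2}\Big\{\frac1k\sum_{i<k}\ell_n^j(S_{n-i,n})-\int_0^\infty\ell_n^j(\tau+s)e^{-s}ds\Big\}=\int_{[\tau,\infty)}\big\{W_n(e^{-s})-e^{-s}k^{1/2}(e^\tau-1)\big\}\,d\ell_n^j(s).$$
Split the last integral at $\delta$ and $1/\delta$, where $\delta>0$ is small.

- On $[\tau,\delta)$, the integrand is $O_P(1)$, and the variation of $\ell_n^j$ is $O(\delta)+o_P(1)$.
- By (S.1), the integral over $[1/\delta,\infty)$ is $O_P(1)\int_{[1/\delta,\infty)}e^{-s/2}d\ell_n^j(s)$. By (S.3), the last factor is small for small $\delta$, uniformly in large $n$.
- On the middle interval, $d\ell_n^j\to dh^j$ weakly. By asymptotic equicontinuity, the integrand can be approximated uniformly in probability by step functions on a fixed grid.

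Hence the integral equals $N_j(W_n)+o_P(1)$, where
$$N_j(f)=\int_0^\infty\{f(e^{-s})-e^{-s}f(1)\}\,dh^j(s).$$
The same truncation shows that $W_n(1)$, $N_1(W_n)$, and $N_2(W_n)$ converge jointly to the corresponding functionals of $W$.

Since $W(u)-uW(1)$ is a Brownian bridge, the pair $\{N_1(W),N_2(W)\}$ is independent of $W(1)$. Its covariance matrix is that of $\{h(E),h^2(E)\}$, which is nonsingular. We have shown that
$$k^{1/2}\{\hat\chi-\chi_n(\tau)\}=(0,\ N_1,\ N_2-2m_0N_1)(W_n)+o_P(1).$$
The mean value theorem and Lemma S.3 give the second relation, with
$$\sigma\xi_n=\{\Theta_mN_1+\Theta_v(N_2-2m_0N_1)\}(W_n),\qquad\sigma^2=\operatorname{var}\big[\Theta_mh(E)+\Theta_v\{h(E)-m_0\}^2\big]>0.$$
For the tail index, this is the usual delta-method variance $\sigma^2(\gamma)$.

The identities used above remain true when there are ties. The argument therefore applies to $W_n^*$, which may be replaced by $W_n+W_n'$ by (S.1). ∎

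Below, $Z$ and $Z'$ are independent standard bivariate normal vectors.

**Lemma S.5.** *Let $y_n\in\mathbb R$ and $\inf s_n>0$. Every subsequence has a further subsequence along which $\sigma/s_n\to\sigma_0$ and $(\beta_n-y_n)/s_n\to\beta$ almost everywhere. Here $\beta:\mathbb R\to[-\infty,\infty]$ is continuous outside a countable set. With $\psi(z_1,z_2)=\beta(z_1)+\sigma_0z_2$, we have along this subsequence*
$$\Big(Z_n,\ Z_n',\ \frac{k^{1/2}\Theta_n(\hat\chi)-y_n}{s_n},\ \frac{k^{1/2}\Theta_n(\hat\chi^*)-y_n}{s_n}\Big)\xrightarrow{d}\{Z,Z',\psi(Z),\psi(Z+Z')\}.$$

*Proof.* The function $r\mapsto\mathbb E\ell_n^j(r+E)=e^r\int_r^\infty\ell_n^j(s)e^{-s}ds$ is absolutely continuous. Its derivative $\mathbb E\ell_n^j(r+E)-\ell_n^j(r)$ tends to $\mathbb Eh^j(E)$ uniformly on $|r|\le k^{-1/4}$. By Lemma S.3, there is therefore a constant $\lambda$ such that, locally uniformly in $z$,
$$\beta_n(z)=\varphi_n(z)+\lambda z+o(1),\qquad\varphi_n(z)=k^{1/2}\Theta_n\{\ell_n(k^{-1/2}z),m_n(0),v_n(0)\}.\tag{S.6}$$

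By quasi-concavity, $\varphi_n$ is nondecreasing to the left of some point and nonincreasing to its right. Take a subsequence along which this point converges in $[-\infty,\infty]$, and apply Helly's theorem on each side. We obtain $\beta$ such that $\{\beta_n(z_n)-y_n\}/s_n\to\beta(z)$ whenever $z_n\to z$ and $z$ lies outside a countable set. Lemma S.4 and the extended continuous mapping theorem finish the proof. ∎

When $s_n=1$, the last two limit variables have no finite atoms. In particular,
$$P\{\Theta_n(\hat\chi)=0\}\to0,\quad\text{and no subsequence of }k^{1/2}\Theta_n(\hat\chi)\text{ tends to }0.\tag{S.7}$$

For an estimator $\hat\theta$, put $\Delta_n=\hat\theta-\theta_n$ and $\Delta_n^*=\hat\theta^*-\theta_n$. Call $\hat\theta$ *tame* if the following holds for every real sequence $y_n$. Every subsequence has a further subsequence and a Borel set $\mathcal A\subset\mathbb R^2$, with boundary of measure zero, such that
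$$1\{\Delta_n\le y_n\}-1_{\mathcal A}(Z_n)\to0,\qquad1\{\Delta_n^*\le y_n\}-1_{\mathcal A}(Z_n+Z_n')\to0 .$$
Write $\Pi_{\mathcal A}(z)=P(z+Z\in\mathcal A)$. Since $P(z_n+Z_n'\in\mathcal A)\to\Pi_{\mathcal A}(z)$ whenever $z_n\to z$, tameness gives
$$P^*(\Delta_n^*\le y_n)=\Pi_{\mathcal A}(Z_n)+o_P(1).\tag{S.8}$$

**Lemma S.6.** *The estimators $\hat b,\hat\gamma,\hat a,\hat x$, and $\hat p$ are tame. For the last four, $P(\Delta_n=0)\to0$.*

*Proof.* For $\hat b$, the event $\Delta_n\le y_n$ says that $k^{1/2}\tau$ lies in a half-line. Take a subsequence along which its end point converges in $[-\infty,\infty]$.

For $\hat\gamma$ and $\hat a$, apply Lemma S.5 with $s_n=1$ and the appropriate shift, and take $\mathcal A=\{\psi\le0\}$. Its boundary lies in the union of a graph and countably many vertical lines.

For $\hat x$ and $\hat p$, we use the following consequence of the definitions. For any pair $(x,p)$ with $x>\hat b$ and $0<p<k/n$,
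$$\hat x(p)-x,\quad\hat p(x)-p,\quad\text{and }R_n(\hat\chi)\text{ for that pair have the same sign.}\tag{S.9}$$
With (S.7), this proves the last assertion of the lemma.

Consider the events $\{\hat x(p_n')\le x_n'\}$, where $D_n'=\log\{k/(np_n')\}\to\infty$. Define $g_n'$ by $x_n'=b_n+a_nh_{g_n'}(D_n')$, with $g_n'=-\infty$ if $x_n'\le b_n$. Pass to a subsequence along which $g_n'\to g'\in[-\infty,\infty]$. If $g'=\gamma$, the pair is admissible, and (S.9) and Lemma S.5 provide $\mathcal A$ as before. Otherwise, note that
$$\hat x(p_n')=b_n+a_nh_{\hat\gamma}(D_n')\{1+o_P(1)\},\qquad\hat\gamma\to\gamma,$$
and likewise for the starred quantities. By the lower bound on $K'$, we may take $\mathcal A=\mathbb R^2$ if $g'>\gamma$, and $\mathcal A=\emptyset$ if $g'<\gamma$. Thus $\hat x$ is tame.

Finally, consider $\{\hat p\le p_n'\}$. The event is empty if $p_n'<0$. If $p_n'=0$, replace it by a positive number so small that this event and its starred version change by probability at most $1/n$. If $D_n'\to\infty$, use (S.9) and the preceding paragraph. If $D_n'$ is bounded above, take $\mathcal A=\mathbb R^2$. Indeed, $(x_n-\hat b)/\hat a=h_{\gamma+o_P(1)}(D_n)$ implies $n\hat p/k\to0$, and likewise $n\hat p^*/k\to0$. ∎

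## S3 Proofs of theorems

### S3.1 Consistency and asymptotic linearity

Call $\Delta_n$ *asymptotically linear* if $\Delta_n=\mathbf e_n\cdot Z_n+o_P(|\mathbf e_n|)$ for some nonrandom vectors $\mathbf e_n\ne0$. It suffices to verify this along a further subsequence of every subsequence, because $\mathbf e_n$ can be chosen to minimise $\mathbb E\min(1,|\Delta_n-\mathbf e\cdot Z_n|/|\mathbf e|)$ to within $1/n$. The same remark applies to (B.2) and (B.3).

**Proposition S.1.** *Let $\hat\theta$ be tame. If $\Delta_n$ is asymptotically linear, the bootstrap is consistent. The converse holds if $P(\Delta_n=0)\to0$.*

*Proof.* Suppose that $\Delta_n$ is asymptotically linear. We may assume that $\mathbf e_n/|\mathbf e_n|\to\mathbf e$. For fixed $y$, any set $\mathcal A$ associated with $y_n=y|\mathbf e_n|$ agrees almost everywhere with $\{z:\mathbf e\cdot z\le y\}$. By (S.8),
$$P^*(\Delta_n^*\le y|\mathbf e_n|)=\Phi(y-\mathbf e\cdot Z_n)+o_P(1).$$
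By monotonicity, this holds uniformly in $y$. Replacing $y$ by $y+\Delta_n/|\mathbf e_n|$ proves consistency.

Conversely, suppose that the bootstrap is consistent. Let $s_n$ be a median of $|\Delta_n|$; it is positive for large $n$. By a diagonal argument, any subsequence has a further subsequence with sets $\mathcal A_r$ associated with $y_n=rs_n$, for all rational $r$. These sets increase with $r$, up to null sets. Put $\psi(z)=\inf\{r:z\in\mathcal A_r\}\in[-\infty,\infty]$. Then $\{\psi<r\}\subset\mathcal A_r\subset\{\psi\le r\}$ up to null sets, and so
$$(Z_n,\Delta_n/s_n)\xrightarrow{d}\{Z,\psi(Z)\}.\tag{S.10}$$

Let $\Psi_n(y)=P(\Delta_n/s_n\le y)$, $\Psi(y)=P\{\psi(Z)\le y\}$, and $\Omega=\{|\psi|<\infty\}$. Consistency and (S.8) give $\Pi_{\mathcal A_r}(Z_n)-\Psi_n(r-\Delta_n/s_n)\to0$. By (S.10), for almost every $z\in\Omega$ and all rational $r$, the number $\Pi_{\mathcal A_r}(z)$ lies between the left and right limits of $\Psi$ at $r-\psi(z)$. Letting $r$ decrease to $y$, we obtain
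$$P\{\psi(z+Z)\le y\}=P\{\psi(z)+\psi(Z)\le y\}\qquad(y\in\mathbb R)\tag{S.11}$$
for almost every $z\in\Omega$. We show in three steps that $\psi$ is linear.

First, $P(Z\in\Omega)\ge1/2$ by the choice of $s_n$. By (S.11), the real analytic function $\Pi_\Omega$ is constant on almost all of $\Omega$, and hence everywhere. Gaussian convolution is injective on bounded functions, so $1_\Omega=1$ almost everywhere.

Second, choose $C$ with $P\{|\psi(Z)|\le C\}>3/4$. Let $z$ and $z'$ satisfy (S.11), with $|z-z'|\le1$. The total variation distance between the laws of $z+Z$ and $z'+Z$ is at most $2\Phi(1/2)-1<1/2$. If $|\psi(z)-\psi(z')|>2C$, then (S.11) would make it exceed $1/2$. Hence $|\psi(z)-\psi(z')|\le2C$. Chaining gives $\psi(z)=O(1+|z|)$ outside a null set.

Third, take means in (S.11) to obtain
$$\mathbb E\psi(z+Z)-\psi(z)=\mathbb E\psi(Z)\quad\text{almost everywhere}.$$
The Fourier multiplier $\exp(-|x|^2/2)-1$ vanishes only at the origin. So the Fourier transform of the tempered distribution $\psi$ is supported there, and $\psi$ is a polynomial. By the growth bound it is affine, and the last display gives $\mathbb E\psi(Z)=0$.

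Thus $\psi(z)=\mathbf e\cdot z$. Here $\mathbf e\ne0$, because $P\{|\psi(Z)|\ge1\}\ge1/2$. By (S.10), $\Delta_n/s_n-\mathbf e\cdot Z_n\to0$. ∎

**Lemma S.7.** *$\Theta_n(\hat\chi)$ is asymptotically linear if and only if (B.2) holds. In that case,*
$$k^{1/2}\Theta_n(\hat\chi)=c_n\zeta_n+\sigma\xi_n+o_P(1+|c_n|).$$

*Proof.* Under (B.2), apply Lemma S.5 with $y_n=0$ and $s_n=1+|c_n|$, along subsequences where $c_n/s_n$ converges. Then $\beta(z)=z\lim c_n/s_n$ almost everywhere, and the expansion follows.

Conversely, suppose that $\Theta_n(\hat\chi)$ is asymptotically linear, and let $s_n=k^{1/2}|\mathbf e_n|$. By (S.7), $s_n$ is bounded away from zero. Along a subsequence with $\mathbf e_n/|\mathbf e_n|\to(e_1,e_2)$, Lemma S.5 gives $\beta(z_1)+\sigma_0z_2=e_1z_1+e_2z_2$ almost everywhere. So $\beta(z)=e_1z$ and $\sigma/s_n\to e_2$. Take $c_n=s_ne_1$. Since $e_1^2+e_2^2=1$, we have $s_n=O(1+|c_n|)$, and (B.2) follows. ∎

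*Proof of Theorem 3.1.* With probability tending to one, $k^{1/2}(\hat b-b_n)/a_n=\beta_n^b(k^{1/2}\tau)$. The function $U$ is eventually strictly increasing, so $P(\hat b=b_n)\to0$. By Helly's theorem and Lemma S.4, asymptotic linearity is equivalent to $\beta_n^b(z)/s_n\to z$ for all $z$ and some $s_n>0$. In that case $s_n\sim\beta_n^b(1)$. Now apply Proposition S.1. ∎

*Proof of Theorem 3.2.* Combine Lemma S.6, Proposition S.1, and Lemma S.7. ∎

### S3.2 Estimation of high quantile

Write $\hat G=\tilde G_n(\hat\chi)$ and $\hat R=R_n(\hat\chi)=\hat\gamma-\hat G$. Note that $g_n=\tilde G_n\{\chi_n(0)\}$.

*Proof of Theorem 3.3.* By the definition of $\hat G$,
$$\hat x-x_n=(x_n-\hat b)\big[\exp\{K(\hat\gamma)-K(\hat G)\}-1\big],\tag{S.12}$$
and $(x_n-\hat b)/(x_n-b_n)\to1$. Let $\kappa=K'(g_n)$. By (S.5), $K(\hat G)-K(g_n)\to0$, and so $K'(\hat G)/\kappa\to1$ by Lemma S.2.

Suppose that either $\kappa\hat R\to0$ or $K(\hat\gamma)-K(\hat G)\to0$. The two inequalities of Lemma S.2 show, respectively, that $K'/\kappa\to1$ uniformly between $\hat G$ and $\hat\gamma$. Then both limits hold, and
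$$\hat x-x_n=(x_n-b_n)\,\kappa\hat R\,\{1+o_P(1)\}.\tag{S.13}$$

Under the conditions of the theorem, Lemma S.7 shows that $\hat R$ is asymptotically linear and that $\kappa\hat R\to0$. Consistency follows from (S.13) and Proposition S.1.

Conversely, suppose that the bootstrap is consistent. Then $(\hat x-x_n)/|\mathbf e_n|$ is asymptotically standard normal for some $\mathbf e_n$. By (S.12), $\hat x-x_n\ge-2(x_n-b_n)$ with probability tending to one. This forces $|\mathbf e_n|=o(x_n-b_n)$, so $K(\hat\gamma)-K(\hat G)\to0$ and (S.13) holds. Thus $\hat R$ is asymptotically linear and $\kappa\hat R\to0$. Lemma S.7 gives (B.2) and $(1+|c_n|)\kappa=o(k^{1/2})$. ∎

### S3.3 Estimation of tail probability

*Proof of Theorem 3.4.* Write $D=D_n$, $w_g=w_g(d_n)$, and $\varrho=\hat Rh_{-\hat G}(D)$. We have
$$1+\hat\gamma h_{\hat G}(s)=e^{\hat Gs}\{1+\hat Rh_{-\hat G}(s)\}.$$
Hence $\hat p>0$ if and only if $\varrho>-1$. In that case, $\log\{k/(n\hat p)\}=\int_0^{h_{\hat G}(D)}(1+\hat\gamma r)^{-1}dr$. The substitution $r=h_{\hat G}(s)$ gives
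$$\log\frac{\hat p}{p_n}=\int_0^D\frac{\hat Rh_{-\hat G}(s)}{1+\hat Rh_{-\hat G}(s)}\,ds .$$
Also,
$$w_g=\int_0^Dh_{-g}(s)\,ds=\int_0^D(D-r)e^{-gr}dr .$$

For bounded $g$ and $D\ge2$, we have $h_{-g}(s)\ge ch_{-g}(D)$ on $[D-1,D]$. Consequently
$$w_g\ge ch_{-g}(D),\qquad w_g\ge cD,\qquad|\log(\hat p/p_n)|\ge c|\varrho|/(1+|\varrho|).$$
So each of $\hat p/p_n\to1$ and $\hat Rw_{\hat G}\to0$ implies $\varrho\to0$. If $\gamma>0$, then $\varrho\to0$ always, because $\hat R\to0$ and $h_{-\hat G}(D)=O_P(1)$. Whenever $\varrho\to0$,
$$\log(\hat p/p_n)=\hat Rw_{\hat G}\{1+o_P(1)\}.\tag{S.14}$$

We claim that $w_{\hat G}/w_{g_n}\to1$ if $\gamma>0$ or $D\hat R\to0$. If $\gamma>0$, both terms are asymptotic to $D/\gamma$. Let $\gamma\le0$ and $D\hat R\to0$. By (S.7), $D=o(k^{1/2})$. Lemma S.4 and (S.6) then give $Dk^{-1/2}\varphi_n(k^{1/2}\tau)\to0$. The function $\varphi_n$ is now nondecreasing, and $\tau$ takes each sign with probability tending to $1/2$. Hence $Dk^{-1/2}\varphi_n(0)\to0$ as well. Since $\Theta_l=1-\gamma>0$ and $\ell_n(0)=0$, it follows that $D\ell_n(\tau)\to0$. The last two coordinates of $\hat\chi-\chi_n(0)$ are $O_P(k^{-1/2})$. Therefore $D(\hat G-g_n)\to0$, and the claim follows from $|\partial\log w_g/\partial g|\le D$.

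Under the conditions of the theorem, $\hat Rw_{g_n}\to0$ by Lemma S.7, and hence $D\hat R\to0$. The claim and (S.14) give
$$\hat p-p_n=p_nw_{g_n}\hat R\,\{1+o_P(1)\}.\tag{S.15}$$
Consistency follows from Proposition S.1.

Conversely, consistency makes $\hat p-p_n$ asymptotically linear. Since $\hat p-p_n\ge-p_n$, this forces $\hat p/p_n\to1$. By (S.14), $\hat Rw_{\hat G}\to0$, so $D\hat R\to0$ and (S.15) holds. Lemma S.7 gives (B.2) and $(1+|c_n|)w_{g_n}=o(k^{1/2})$.

If $\gamma>0$, then $\log(\hat p/p_n)=w_{g_n}\hat R\{1+o_P(1)\}$ without further conditions. The estimator $\log\hat p$ is tame because $\hat p$ is. Proposition S.1 and Lemma S.7 prove the last assertion. ∎

### S3.4 Percentile intervals

*Proof of Theorem 3.5.* We have $\theta_n<\hat\theta_\alpha^*$ if and only if $P^*(\Delta_n^*\le0)<\alpha$. Thus validity means that $P^*(\Delta_n^*\le0)$ is asymptotically uniform.

Take a subsequence as in Lemma S.5, with $y_n=0$ and $s_n=1$. By (S.8) and (S.9), $P^*(\Delta_n^*\le0)$ converges in distribution to $\Pi_{\mathcal A}(Z)$, where
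$$\mathcal A=\{(z_1,z_2):\beta(z_1)+\sigma z_2\le0\}.$$
We show that $\Pi_{\mathcal A}(Z)$ is uniform if and only if $\mathcal A$ is, up to a null set, a half-plane with the origin on its boundary. Sufficiency is immediate. For necessity, we use the function $f=\Phi^{-1}(\Pi_{\mathcal A})$, a device from Gaussian isoperimetry (Bakry and Ledoux 1996; Carlen and Kerce 2001).

Suppose that $\Pi_{\mathcal A}(Z)$ is uniform. Then $f$ is finite and smooth, and $f(Z)$ is standard normal. The Neyman–Pearson lemma gives $\Pi_{\mathcal A}(z')\le\Phi\{f(z)+|z-z'|\}$, so $|\nabla f|\le1$. By the Gaussian Poincaré inequality,
$$1=\operatorname{var}f(Z)\le\mathbb E|\nabla f(Z)|^2\le1 .$$
Equality forces all Hermite coefficients of $f$ of degree above one to vanish. Hence $f(z)=\mathbf e\cdot z$ with $|\mathbf e|=1$. By injectivity of Gaussian convolution, $\mathcal A=\{z:\mathbf e\cdot z\ge0\}$ almost everywhere.

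Our set $\mathcal A$ is such a half-plane if and only if $\beta(z)=cz$ almost everywhere for some $c\in[-\infty,\infty]$. All subsequential limits $\beta$ have this form if and only if (B.3) holds. ∎

*Proof of Corollary 3.1.* By Lemma S.5, the subsequential limits of $k^{1/2}(\hat\gamma-\gamma)$ are $\beta(\zeta)+\sigma(\gamma)\xi$, with $\zeta,\xi$ independent standard normal. Taking characteristic functions shows that such a limit is $N\{0,\sigma^2(\gamma)\}$ if and only if $\beta=0$ almost everywhere. So statements 1 and 2 are equivalent.

On compact sets, the profile for $k'$ is
$$(k'/k)^{1/2}\beta_n^\gamma\{(k/k')^{1/2}z+k^{1/2}\log(k/k')\}.$$
It inherits (B.1), so statement 2 implies statement 3 by Theorem 3.2. Statement 3 implies statement 4 because (B.2) implies (B.3).

Finally, apply statement 4 to $k$ and to $k+\lfloor k^{1/2}\rfloor$. Every limit $\beta$ then satisfies $\beta(z)=cz$ and $\beta(z-1)=c'z$ almost everywhere, for some $c,c'\in[-\infty,\infty]$. Comparing signs on $(0,1)$ and on $(1,\infty)$ gives $c=0$, which is statement 2. ∎

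*Proof of Theorem 3.6.* Let $r=k^{-1/2}z$ and $t=ne^r/k$, with $z$ in a compact set. By (S.3),
$$\bar\gamma(t)=\gamma+O(\epsilon_n),\qquad\bar a(t)/a(t)=1+O(\epsilon_n).$$
The identity $a(t)u_t(1)=a_n\{u_{n/k}(r+1)-u_{n/k}(r)\}$ gives $a(t)/a_n=e^{\gamma r}+O(\epsilon_n)$. Hence, locally uniformly,
$$\beta_n^b(z)\to z,\qquad\beta_n^\gamma(z)\to0,\qquad\beta_n^a(z)\to\gamma z .$$
Part (i) follows from the first half of Proposition S.1 and Theorem 3.2.

By (S.4) and the gradient of $G_n$ found in the proof of Lemma S.3,
$$k^{1/2}\{g_n(t)-\gamma\}=\gamma_-\beta_n^a(z)-\gamma_-^2\beta_n^b(z)+o(1)\to0 .$$
Thus $\beta_n^x\to0$ locally uniformly, and $g_n=\gamma+o(k^{-1/2})$.

We may now replace $g_n$ by $\gamma$ in Theorems 3.3 and 3.4. For $\kappa$, this follows from the Lipschitz property of $1/K'$. For $w$, either version of the condition implies $D_n=o(k^{1/2})$, and then $w_{g_n}/w_\gamma\to1$. Finally, $\kappa_\gamma(d_n)$ is bounded if $\gamma<0$, and lies in $[D_n/2,D_n]$ if $\gamma\ge0$. This proves (ii).

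The first assertion of (iii) follows from Theorem 3.5. Let $\mathcal P_n$ be the set of pairs $(x,p)$ occurring in the simultaneous statement. The limits for $\beta_n^x$ and $\nabla R_n$ are deterministic, and they hold along every sequence of pairs chosen from $\mathcal P_n$. They therefore hold uniformly over $\mathcal P_n$. Since $\hat\chi^*$ does not involve the pair, the proof of Lemma S.4 gives
$$\sup_{\mathcal P_n}\big|k^{1/2}R_n(\hat\chi^*)-\sigma(\xi_n+\xi_n')\big|\to0 .$$
By (S.9), both $P^*(\Delta_n^*\le0)$ and $P^*(\Delta_n^*<0)$ equal $\Phi(-\xi_n)+o_P(1)$, uniformly over $\mathcal P_n$. The event of simultaneous coverage therefore differs from $\{\alpha/2<\Phi(-\xi_n)<1-\alpha/2\}$ by an event of probability $o(1)$. ∎

### S3.5 Rate of convergence

*Proof of Theorem 3.7.* We begin with a normal approximation. Let
$$f_q(\mu_1,\mu_2)=q\mu_1+\frac12-\frac{\mu_1^2}{2(\mu_2-\mu_1^2)} .$$
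Let $\nu$ be a law with eighth moment at most a fixed constant. Suppose that its first four moments are within $\delta$ of those of $h(E)$, and that $|q-\gamma_+|\le\delta$, where $\delta$ is small. Let $\mu$ be the vector of its first two moments, and let $\hat\mu$ be the corresponding vector for $k$ independent draws. Then
$$\sup_y\big|P[k^{1/2}\{f_q(\hat\mu)-f_q(\mu)\}\le y]-\Phi(y/\sigma)\big|\le C(\delta+k^{-1/3}).\tag{S.16}$$
Indeed, Markov's inequality for fourth powers gives $k^{1/2}|\hat\mu-\mu|\le k^{1/12}$ except with probability $O(k^{-1/3})$. The scaled Taylor remainder is then $O(k^{-1/3})$. The linear term has variance $\sigma^2+O(\delta)$, and the Berry–Esseen theorem applies to it.

*The sampling distribution.* Given $\tau$, the estimator $\hat\gamma$ is distributed as $f_{q(t)}(\hat\mu)$, where $t=ne^\tau/k$ and $\nu$ is the law of $L_t(E)$. We have $P(|\tau|>1/2)=O(1/k)$. On the complement, (S.3) gives $\delta=O(\epsilon_n)$ and $f_{q(t)}(\mu)=\gamma+O(\epsilon_n)$. By (S.16), the error of the normal approximation is $O(k^{1/2}\epsilon_n+k^{-1/3})=o(k^{-1/4})$.

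*Neighbouring values of $k$.* Let $\mathcal J=\{j:|j-k|\le k^{1/2}\log k\}$, $r_j=(k-j)/k$, and $l_i=\ell_n(S_{n-i,n})$. All bounds below are uniform over $j\in\mathcal J$. By Rényi's representation, $E_i=i(S_{n-i+1,n}-S_{n-i,n})$ are independent standard exponential variables. Put
$$\Sigma_j=\sum_{i\le k}(E_i-1)-\sum_{i\le j}(E_i-1).$$
Kolmogorov's inequality gives $\Sigma_j^2=O_P(k^{1/2}\log k)$. Replacing $1/i$ by $1/k$ in the sum of the spacings gives
$$S_{n-j,n}-\tau=r_j+\Sigma_j/k+O_P(k^{-1}\log^2k).$$
By (S.3) and $h(s)=s+O(s^2)$, it follows that
$$l_j=O_P(k^{-1/2}\log k),\qquad l_j-l_k=r_j+\Sigma_j/k+o_P(k^{-3/4}).\tag{S.17}$$

For $1\le p\le8$, let $\mu_{p,j}=j^{-1}\sum_{i<j}l_i^p$. Conditioning on $\tau$, and using (S.3) and Chebyshev's inequality, we get $\mu_{p,k}=\mathbb Eh^p(E)+O_P(k^{-1/2})$. By (S.17),
$$\mu_{p,j}=\mu_{p,k}+r_j\,\mathbb Eh^p(E)+O_P(k^{-1}\log^2k).\tag{S.18}$$

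The moment estimator with $j$ in place of $k$ is $\hat\gamma_j=\Gamma_n(l_j,\mu_{1,j},\mu_{2,j}-\mu_{1,j}^2)$. Its argument differs from that of $\hat\gamma_k$ by
$$\{l_j-l_k,\ r_jm_0,\ r_j(v_0-m_0^2)\}+O_P(k^{-1}\log^2k).$$
Between these arguments, $\nabla\Gamma_n$ is within $O_P(k^{-1/2}\log k)$ of the limit in Lemma S.3. Also,
$$-\vartheta m_0+m_0^2(v_0-m_0^2)/(2v_0^2)=-\vartheta .$$
The terms in $r_j$ therefore cancel, and
$$k^{1/2}(\hat\gamma_j-\hat\gamma_k)=\vartheta k^{-1/2}\Sigma_j+o_P(k^{-1/4}).\tag{S.19}$$

*The bootstrap distribution.* Let $J=\lfloor nV_{k+1,n}'\rfloor$, so that $X^*_{n-k,n}=X_{n-J,n}$. The variable $J$ is independent of the data, and $P(J\notin\mathcal J)=o(k^{-1/4})$ by Bernstein's inequality.

Condition on the data and on $V'_{k+1,n}$. The $k$ bootstrap log-excesses, divided by $q_n$, are then distributed as an ordered independent sample from a law $\nu$. This law gives mass $1/(nV_{k+1,n}')$ to each $l_i-l_J$, $0\le i<J$, and the remaining mass to zero. For $J\in\mathcal J$, the remaining mass is $O(1/k)$.

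By (S.17) and (S.18), the bound (S.16) applies with $\delta=O_P(k^{-1/2}\log k)$, and $f_{q_n}(\mu)=\hat\gamma_J+O_P(1/k)$. Using (S.19) and expanding $\Phi$, we obtain, uniformly in $y$,
$$\begin{aligned}P^*(Y_n^*\le y)&=\sum_{j\in\mathcal J}P(J=j)\,\Phi\Big(\frac{y-\vartheta k^{-1/2}\Sigma_j}{\sigma}\Big)+o_P(k^{-1/4})\\&=\Phi(y/\sigma)-k^{-1/4}\,\frac\vartheta\sigma\,\Phi'(y/\sigma)\,T_n+o_P(k^{-1/4}),\end{aligned}$$
where $T_n=k^{-1/4}\sum_{j\in\mathcal J}P(J=j)\Sigma_j$.

It remains to find the limit of $T_n$. We have $T_n=k^{-1/4}\sum_i\lambda_i(E_i-1)$, where
$$\lambda_i=P(J<i,\,J\in\mathcal J)\quad(i\le k),\qquad\lambda_i=-P(J\ge i,\,J\in\mathcal J)\quad(i>k).$$
The variable $k^{-1/2}(J-k)$ is asymptotically standard normal and has bounded second moment. Chebyshev's inequality and dominated convergence give
$$\operatorname{var}T_n=k^{-1/2}\sum_i\lambda_i^2\to2\int_0^\infty\{1-\Phi(z)\}^2dz=\frac{\sqrt2-1}{\sqrt\pi}.$$
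Since $|\lambda_i|\le1$, Lindeberg's theorem shows that $T_n$ is asymptotically normal. ∎
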